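# The Worst-Case Sample Complexity of N-Tuples Weak Supervision Depends on the Arithmetic of the Class Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** N-tuples learning trains a binary classifier from groups of instances whose hidden labels satisfy a known constraint. Huang, Li, Hua and Yang gave a single unbiased risk estimator for all constraints that meet a rank condition. We determine how far this framework can be improved, up to constant factors in the exponent. For almost every class prior, reaching excess risk $\varepsilon$ in VC dimension $d$ under the worst constraint takes
$$d\,\varepsilon^{-2}\exp\Theta\big(N\min\{N,\sqrt{\ln(1/\varepsilon)}\}\big)$$
tuples. Methods that split tuples into position-wise datasets, as theirs does, need $d\varepsilon^{-2}\exp\Theta(N^2)$ even at a small constant accuracy. We also determine the tradeoff between these extremes. Rational priors behave differently. For a prior $a/b\ne1/2$ bounded away from $0$ and $1$, the optimal exponent of $1/\varepsilon$ is $\Theta(1+N/\ln b)$, so no learner extends the root-$n$ rate to all constraints. All lower bounds allow unlimited unlabeled data.

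**Index Terms:** Weakly-supervised learning, N-tuples learning, minimax lower bound, class prior, Diophantine approximation.

## I. Introduction

Weakly-supervised learning replaces instance labels by cheaper information. Two unlabeled datasets with different priors [2], similar pairs with unlabeled data [3], and pairwise comparisons [4] all allow the classification risk to be rewritten in terms of observable distributions.

Huang et al. [1] extend this approach to $N$-tuples whose labels lie in an arbitrary known set. They express the distribution at each position as a mixture of the two classes, add unlabeled data, and invert the mixing matrix. When this matrix has full column rank, they obtain a root-$n$ error bound. Their analysis leaves open when the rank condition holds, how large the constant can be, and whether keeping tuples intact would help.

Earlier work addresses parts of these questions. Zhang et al. [5] track the conditioning factor for tuples with a fixed number of positives. Wang, Tsamoura and Roth [6] prove upper bounds of order $\varepsilon^{-N}$, up to logarithms, in a related realizable model. Arpe and Mossel [7] show that a nonconstant Boolean function is uncorrelated with each of its inputs at only finitely many biases. Their guarantee at a single other bias has an unspecified dependence on the number of relevant variables. These results do not give the worst-case cost of a constraint.

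In this work, we show that this cost is governed by how small an integer polynomial can be near the class prior. Table I summarizes the outcome.

**Table I.** Tuples needed under the worst constraint, for a fixed prior, large $N$ and small $\varepsilon$.

| Class prior | Position-wise learners, including [1] | Unrestricted learners |
|---|---|---|
| Almost every | $d\varepsilon^{-2}e^{\Theta(N^2)}$ | $d\varepsilon^{-2}e^{\Theta(N\min\{N,\sqrt{\ln(1/\varepsilon)}\})}$ |
| Rational, not $1/2$ | $\infty$ | $d\varepsilon^{-\Theta(N)}$ |

Our contributions are the following.

- **Lower bounds:** For almost every prior, we construct hard constraints for learners that keep $r$ positions of a tuple together, for every $r$.
- **A matching estimator:** Every constraint has a large label moment of low odd order. This yields an estimator that matches the lower bounds (Theorem 3).
- **Rational priors:** We find how many labels a constraint can leave exactly unaffected, with the sharp constant as the denominator grows. We then deduce the optimal rate exponent up to constant factors (Theorems 4 and 5).

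## II. Preliminaries

Labels lie in $\{0,1\}$. The class prior $\tau\in(0,1)$ is known, and $v=\tau(1-\tau)$. The class-conditional distributions are $p_+$ and $p_-$, the marginal is $p=\tau p_++(1-\tau)p_-$, and $\eta(x)=\mathbb P(y=1\mid x)$. A classifier $g:\mathcal X\to\{0,1\}$ has risk
$$R(g)=\mathbb P(g(x)\ne y)=\tau+(1-2\tau)\mathbb E_pg-2v\Delta_g,\qquad \Delta_g=\mathbb E_{p_+}g-\mathbb E_{p_-}g. \tag{1}$$
We make the usual measurability assumptions on hypothesis classes, and write $H$ for binary entropy in nats.

For a nonzero $P\in\mathbb Z[t]$ with leading coefficient $q_0$ and roots $z_i$, the Mahler measure is $\mathcal M(P)=|q_0|\prod_i\max\{1,|z_i|\}$. It satisfies $1\le\mathcal M(P)\le\|P\|_1\le2^{\deg P}\mathcal M(P)$, where $\|P\|_1$ is the sum of the absolute coefficients. The *size* $s(P)=\deg P+\ln\mathcal M(P)$ is additive under products. Call $\tau$ *typical* if, for some $A\ge3$,
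$$|P(\tau)|\ge e^{-As(P)^2}\quad\text{for all nonzero }P\in\mathbb Z[t]. \tag{2}$$

**Lemma 1.** *(i) Almost every $\tau$ is typical.*

*(ii) If (2) holds, $B\ge1$ and $\rho=e^{-B^2}$, then every nonzero $P\in\mathbb Z[t]$ satisfies*
$$\max_{u\in\mathbb C,\ |u|=\rho}|P(\tau+u)|\ge e^{-ABs(P)}.$$

Part (i) is known [8], and part (ii) is in the spirit of the small value estimates of [9], [10]. Appendix A proves both.

## III. Bounds for a General Constraint

This section bounds the sample complexity of a given constraint in terms of its label moments.

### A. Generation Process of Training Data

We use the model of [1]. A *constraint* is a nonempty proper subset $S\subset\{0,1\}^N$. A tuple consists of $N$ independent labeled examples, conditioned on $\mathbf y\in S$, with the labels erased. The learner knows $S$ and receives $n$ independent tuples. It may also draw any number of unlabeled instances from $p$.

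An *$r$-local learner* first partitions the positions into groups of size at most $r$. For each group, it receives the $n$ restricted tuples in a random order, independently across groups. For $r=1$, these are the position-wise datasets of [1], so the empirical risk minimizers of [1] are 1-local for any loss, weights or correction function. For $r=N$ there is no restriction.

A learner *succeeds* on a class $\mathcal G$ if, for all $p_+,p_-$, its output satisfies $R(\hat g)\le\inf_{g\in\mathcal G}R(g)+\varepsilon$ with probability at least $3/4$. The output need not lie in $\mathcal G$. Let $n_r(S)$ be the least $n$ such that every class of VC dimension at most $d$ has a successful $r$-local learner using at most $n$ tuples. We study
$$n_r^*=\max_S n_r(S).$$

Define the label moments and the acceptance polynomial by
$$\mu_T=\mathbb E\Big[\prod_{j\in T}(y_j-\tau)\ \Big|\ \mathbf y\in S\Big],\qquad Z(t)=\sum_{\mathbf y\in S}t^{|\mathbf y|}(1-t)^{N-|\mathbf y|}=\sum_kZ_k(t-\tau)^k.$$
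The mixture weights of [1] are $\alpha_j=\tau+\mu_{\{j\}}$.

**Lemma 2.** *Let $h=(\eta-\tau)/v$. The density of a tuple relative to $p^{\otimes N}$ is*
$$L=\sum_{T\subseteq[N]}\mu_T\prod_{j\in T}h(x_j).$$
*Moreover, $Z_k=Z_0v^{-k}\sum_{|T|=k}\mu_T$. In particular, $\max_{|T|=k}|\mu_T|\ge(v/2)^N|Z_k|$.*

The formula for $Z_k$ is the higher-order Russo formula [7]. See Appendix B.

### B. Risk Estimator from an Odd Moment

Suppose $k=|T|$ is odd and $\mu_T\ne0$. Pair each tuple entry $x_{j,i}$, $j\in T$, with a fresh unlabeled instance $x'_{j,i}$, and set
$$\widehat F_g=\frac1n\sum_{i=1}^n\prod_{j\in T}\big(g(x_{j,i})-g(x'_{j,i})\big),\qquad 
\widehat R(g)=\tau+(1-2\tau)\widehat{\mathbb E}_pg-2v\big(\widehat F_g/\mu_T\big)^{1/k}.$$
Here $\widehat{\mathbb E}_p$ averages over the unlabeled instances. Restricting to a nonzero Fourier coefficient is familiar from planted satisfiability [11]. We need an odd order to recover the sign of $\Delta_g$.

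**Theorem 1.** *For an absolute constant $C$ and all $\varepsilon\le1$, minimizing $\widehat R$ over $\mathcal G$ gives*
$$n_k(S)\le d\,\mu_T^{-2}(C/\varepsilon)^{2k}.$$

Appendix C contains the proof.

### C. Lower Bounds

Put $\Phi(\rho)=\sum_{T\ne\emptyset}|\mu_T|\rho^{|T|}$ and $\Psi_r=\sum_{1\le|T|\le r}|\mu_T|$.

**Theorem 2.** *Suppose $4\sqrt\varepsilon/v\le\rho\le1$.*

*(i) For every $r$,*
$$n_r(S)\ge\frac{d}{\varepsilon^2}\cdot\frac{v^4\rho^4}{1024\,N^2\,4^N\,\Phi(\rho)^2}.$$

*(ii) If $N\ge2$ and $\Phi(\rho)\le64^{-N}$, then $n_r(S)\ge d\lfloor64^{-2N}\Psi_r^{-2}\rfloor$. When $\Psi_r=0$, this means $n_r(S)=\infty$.*

*Both bounds hold even if $p$ is known and $\mathcal G$ contains the Bayes classifier.*

Appendix D contains the proof.

## IV. From the General Bounds to Specific Class Priors

Theorem 1 requires a large odd Taylor coefficient of $Z$. Applying Lemma 1 to $Z'$ is not enough, because the coefficient it finds may have even order. The next lemma uses a Wronskian to turn small odd coefficients into a small integer polynomial.

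**Lemma 3.** *Let $\tau\ne1/2$.*

*(i) Some odd $k\le\deg Z$ has $|Z_k|\ge e^{-CN}$, where $C$ depends only on $\tau$.*

*(ii) For each integer $1\le j\le(\deg Z)/4$, there is a nonzero $W\in\mathbb Z[t]$ with $s(W)\le5jN$ and the following property. If $0<\rho\le1$ and $|Z_k|\le\rho^{2j}$ for all odd $k<4j$, then*
$$\max_{|u|=\rho}|W(\tau+u)|\le e^{5jN}\rho^{j(j+1)/2}.$$

Appendix E contains the proof.

### A. Case 1: Almost Every Class Prior

Throughout this subsection, $\tau$ is typical and all constants depend only on $\tau$.

**Lemma 4.** *For every constraint and every $1\le r\le N$, some set $T$ of odd size at most $r$ has $|\mu_T|\ge e^{-CN^2/r}$.*

The hard constraints are parities of nearly fair coins. Their bias must be far smaller than the probability of any single label vector.

**Lemma 5.** *There are $c_0,B_0>0$ such that, for each integer $B\ge B_0$, some $f:\{0,1\}^B\to\{\pm1\}$ has $|\mathbb Ef|\le e^{-c_0B^2}\le1/2$ under independent Bernoulli$(\tau)$ inputs.*

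Appendices F and G prove these lemmas. They lead to our main result.

**Theorem 3.** *There are $c,C,N_0,\varepsilon_0>0$ such that, for all $N\ge N_0$, $0<\varepsilon\le\varepsilon_0$, $d\ge1$ and $1\le r\le N$,*
$$\frac d{\varepsilon^2}e^{cN\Lambda}\le n_r^*\le\frac d{\varepsilon^2}e^{CN\Lambda},\qquad 
\Lambda=\max\Big\{\frac Nr,\ \min\big\{N,\sqrt{\ln(1/\varepsilon)}\big\}\Big\}.$$

Let $\mathbf M$ be the mixing matrix of [1], with rows $(\alpha_j,1-\alpha_j)$ and $(\tau,1-\tau)$.

**Corollary 1.** *The matrix $\mathbf M$ has full column rank for every constraint, and as $N\to\infty$,*
$$\max_S\|(\mathbf M^\top\mathbf M)^{-1}\mathbf M^\top\|=e^{\Theta(N^2)}.$$
*With the zero-one loss, the estimator of [1] succeeds with $d\varepsilon^{-2}e^{O(N^2)}$ tuples.*

Appendix H proves both statements. The estimator of [1] is thus worst-case optimal among position-wise methods, up to the constant in the exponent. Among all methods, it is optimal in this sense exactly when $\ln(1/\varepsilon)=\Omega(N^2)$. At constant accuracy, keeping $r$ positions together divides the exponent by a factor of order $r$.

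### B. Case 2: Rational Class Priors

Fix $0<\kappa<1/2$, and let $\tau=a/b\in[\kappa,1-\kappa]$ be in lowest terms. Let $K$ be the largest $k\ge0$ for which some constraint has $\mu_T=0$ whenever $1\le|T|\le k$. Under such a constraint, any $k$ labels remain independent Bernoulli$(\tau)$ variables. This is correlation immunity for a biased measure. At $\tau=1/2$, parity gives $K=N-1$.

**Theorem 4.** *There is $c_\kappa>0$ with $K\ge c_\kappa N/\ln b-2$. Moreover, for every $\xi\in(0,1)$, all $b\ge b_0(\kappa,\xi)$ and all $N$,*
$$(1-\xi)\frac{NH(\tau)}{\ln b}-2\le K\le(1+\xi)\frac{NH(\tau)}{\ln b}.$$

**Theorem 5.** *If $\tau\ne1/2$ and $\varepsilon\le v^2/16$, then, with $C$ depending only on $\kappa$,*
$$e^{-CN}d\,\varepsilon^{-\max\{2,K+1\}}\le n_N^*\le(Cb)^{2N}d\,\varepsilon^{-\max\{2,\,80N/\ln b\}}.$$
*Both exponents of $1/\varepsilon$ are $\Theta_\kappa(1+N/\ln b)$. If $1\le r\le K$ and $\varepsilon\le v^2\,128^{-2N/(K+1)}/16$, then $n_r^*=\infty$.*

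Appendices I and J contain the proofs. In particular, at the priors $0.2$, $0.6$ and $0.8$ used in the experiments of [1], no method attains the root-$n$ rate for all constraints once $N$ is large.

## V. Conclusion

For almost every prior, the rank condition of [1] is automatic, and intact tuples reduce the worst-case cost at constant accuracy from $e^{\Theta(N^2)}$ to $e^{\Theta(N)}$. For rational priors, the worst-case convergence rate itself deteriorates with $N$. Our hard constraints are tailored to the exactly known prior, so the lower bounds do not describe the four named constraints of [1]. The sharp constants in the exponents of Theorems 3 and 5 remain open, as does the case of algebraic irrational priors.

## Appendix

### A. Proof of Lemma 1

We may assume that $\tau$ is transcendental. Let $Q\in\mathbb Z[t]$ be irreducible, with degree $\nu\ge1$ and size $s$. Order its roots by increasing distance from $\tau$, and put $u_l=\max\{0,-\ln|\tau-z_l|\}$. For $i<l$,
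$$|z_i-z_l|\le2e^{-u_l}\max\{1,|z_i|\}\max\{1,|z_l|\}.$$
This follows from the triangle inequality through $\tau$ if $u_l>0$, and through $0$ otherwise. The discriminant of $Q$ is a nonzero integer, so multiplying these inequalities gives
$$\sum_l(l-1)u_l\le\tbinom\nu2\ln2+(\nu-1)\ln\mathcal M(Q)\le s^2. \tag{3}$$

(i) For an integer $\sigma\ge1$, at most $(3e^\sigma)^{\sigma+1}$ polynomials have size at most $\sigma$. The reals within $e^{-2\sigma^2}$ of one of their roots have measure at most $2\sigma(3e^\sigma)^{\sigma+1}e^{-2\sigma^2}$, which is summable. By Borel–Cantelli, almost every $\tau$ has a constant $A_1$ such that $u_1\le A_1s^2$ for every $Q$. Then (3) gives $|Q(\tau)|\ge e^{-(A_1+1)s^2}$. Factoring a general $P$ and using additivity of size proves (2).

(ii) By Jensen's formula, the maximum is at least
$$J(P)=|q_0|\prod_i\max\{\rho,|\tau-z_i|\}.$$
The function $J$ is multiplicative and is at least $1$ on nonzero integers, so it suffices to treat an irreducible $Q$. If $s\le B$, then $J(Q)\ge|Q(\tau)|\ge e^{-ABs}$. Otherwise, put $l_0=\lceil s/B\rceil\le2s/B$. By (3),
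$$-\ln J(Q)\le\sum_l\min\{B^2,u_l\}\le l_0B^2+s^2/l_0\le3Bs.\qquad\blacksquare$$

### B. Proof of Lemma 2

The class with label $y$ has density $1+(y-\tau)h$ relative to $p$. Multiplying over positions and averaging over the conditioned labels gives $L$.

Likewise, Bernoulli$(t)$ has density $1+(y-\tau)(t-\tau)/v$ relative to Bernoulli$(\tau)$. Hence $Z(t)/Z_0=\sum_T\mu_T((t-\tau)/v)^{|T|}$. The final inequality uses $Z_0\le1$ and $\binom Nk\le2^N$. $\blacksquare$

### C. Proof of Theorem 1

Given the labels, the factors in each summand of $\widehat F_g$ are independent, with means $(y_j-\tau)\Delta_g$. Thus $\mathbb E\widehat F_g=\mu_T\Delta_g^k$.

Each summand lies in $\{0,\pm1\}$ and depends on $2k$ values of $g$. By Sauer's lemma, its level sets form classes of VC dimension $O(dk)$. The expected uniform deviation over a class of VC dimension $V$ is $O(\sqrt{V/n})$ [12, Sec. 8.3].

For odd $k$, real roots satisfy $|x^{1/k}-y^{1/k}|\le2|x-y|^{1/k}$. By (1) and Markov's inequality, with probability at least $3/4$,
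$$\sup_{g\in\mathcal G}|\widehat R(g)-R(g)|\le C'\sqrt{d/n}+\Big(C'\sqrt{dk/n}\,/\,|\mu_T|\Big)^{1/k}$$
for an absolute constant $C'$. The stated sample size makes this at most $\varepsilon/2$. The learner uses only the group $T$, so it is $k$-local. $\blacksquare$

### D. Proof of Theorem 2

**The distributions.** Put $q=v^2\rho^2\le1/16$ and $\gamma=4\varepsilon/q\le1/4$. Let $\mathcal X=\{o\}\cup([d]\times\{\pm1\})$, with $p(i,\pm1)=q/d$ and $p(o)=1-2q$. For $\sigma\in\{\pm1\}^d\cup\{0\}$, define
$$\eta_\sigma(i,\pm1)=\tfrac12\pm\gamma\sigma_i,\qquad\eta_\sigma(o)=\frac{\tau-q}{1-2q}.$$
Each distribution has prior $\tau$ and satisfies $p_\pm\ge p/4$. Also,
$$\mathbb E_p(\eta_\sigma-\tau)^2=2q\big((\tfrac12-\tau)^2+\gamma^2\mathbf 1_{\sigma\ne0}\big)+\frac{q^2(1-2\tau)^2}{1-2q}\le q.$$
With norms in $L^2$ of $p$ or its powers, we therefore have
$$\|h_\sigma\|\le\rho,\qquad\|h_\sigma-h_0\|^2\le\frac{32\varepsilon^2}{v^4\rho^2},\qquad L_0\ge4^{-N}.$$

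Let $\sigma$ be uniform on $\{\pm1\}^d$, and let $\mathcal G$ contain one Bayes classifier for each $\sigma$. Estimate $\sigma_i$ from $\hat g(i,+1)$. Each wrong coordinate costs excess risk at least $2\gamma q/d=8\varepsilon/d$. A successful learner thus errs on an expected fraction at most $1/8+1/4$ of the coordinates. Coordinatewise Fano's inequality gives
$$I(\sigma;\text{data})\ge d\big(\ln2-H(3/8)\big)\ge d/32. \tag{4}$$
Unlabeled data are independent of $\sigma$ and the tuples, so they contribute nothing. The information is at most the largest KL divergence, and hence the largest $\chi^2$ divergence, to any fixed reference law.

**Part (i).** Telescoping the products in Lemma 2 gives
$$\|L_\sigma-L_0\|\le N\rho^{-1}\Phi(\rho)\|h_\sigma-h_0\|.$$
Taking $\sigma=0$ as the reference, the information in $n$ tuples is at most $32n4^NN^2\Phi(\rho)^2\varepsilon^2/(v^4\rho^4)$. Comparison with (4) proves (i).

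**Part (ii).** Let $n_0\ge1$ be an integer with $\sqrt{n_0}\,\Psi_r\le64^{-N}$. If $n\le dn_0$, split the tuples into at most $d$ batches of size at most $n_0$, and shuffle only within batches. This can only increase the information. By (4), it suffices to show that each shuffled batch has $\chi^2$ divergence at most $1/64$ from independent draws from $p$.

Fix $\sigma$ and a batch of size $m\le n_0$. For a nonempty set $U$ of groups, let $L_U$ collect the terms of $L_\sigma$ whose index $T$ meets exactly those groups. Then $L_U$ has mean zero in the variables of each group in $U$, and
$$\sqrt m\sum_{|U|=1}\|L_U\|+\sum_{|U|\ge2}\|L_U\|\le2\cdot64^{-N}. \tag{5}$$

Set $L_\emptyset=1$. Before shuffling, the batch density is the sum of the products $\prod_{i=1}^mL_{U_i}(\mathbf x_i)$. For one such product, let $k_j$ count the indices $i$ with $j\in U_i$. Shuffling sends its set of cells $\{(i,j):j\in U_i\}$ uniformly to one of $\prod_j\binom m{k_j}$ sets. Products on different cell sets are orthogonal. The shuffled average of this product therefore has norm at most
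$$\prod_i\|L_{U_i}\|\prod_j\tbinom m{k_j}^{-1/2}\le\prod_i\|L_{U_i}\|\prod_j(k_j/m)^{k_j/2}.$$

Put $\theta=2\cdot16^{-N}\le1$ and $G(z)=1+\theta^{-1}\sum_{U\ne\emptyset}\|L_U\|\prod_{j\in U}z_j$. By the triangle inequality, the shuffled density $\bar L$ satisfies
$$\|\bar L-1\|\le\theta\sum_{\mathbf k\ne0}[z^{\mathbf k}]G(z)^m\prod_j(k_j/m)^{k_j/2}.$$
For each $\mathbf k$, evaluate $G$ at $z_j=4\sqrt{k_j/m}$. A linear monomial is then at most $4\sqrt m\,|\mathbf k|/m$, and a higher one is at most $4^N|\mathbf k|/m$. By (5), $G(z)\le1+|\mathbf k|/m$.

Since $G$ has nonnegative coefficients, the summand for $\mathbf k$ is at most $4^{-|\mathbf k|}G(z)^m\le(e/4)^{|\mathbf k|}$. Consequently,
$$\|\bar L-1\|\le\theta(1-e/4)^{-N}\le2\cdot4^{-N}\le1/8.\qquad\blacksquare$$

### E. Proof of Lemma 3

(i) Put $w=\min\{\tau,1-\tau\}$. One of $\tau\pm w$ is an endpoint of $[0,1]$, where $Z$ equals $0$ or $1$. The other is an interior point $t_1$. Both $Z(t_1)$ and $1-Z(t_1)$ are at least $\min\{t_1,1-t_1\}^N$, because $S$ is nonempty and proper. The claim follows from
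$$2\sum_{k\text{ odd}}|Z_k|\ge|Z(\tau+w)-Z(\tau-w)|\ge\min\{t_1,1-t_1\}^N.$$

(ii) Write $P^{[l]}=P^{(l)}/l!$, and define
$$f_i=Z^{[2i-1]},\qquad W=\det\big(f_i^{[l]}\big)_{1\le i\le j,\ 0\le l<j}\in\mathbb Z[t].$$
The $f_i$ are nonzero and have distinct degrees, so $W\ne0$. Since $\|Z\|_1\le3^N$, each entry has $\ell_1$ norm at most $12^N$. Hence $\|W\|_1\le j!\,12^{jN}\le24^{jN}$ and $s(W)\le5jN$.

Expand $f_i(\tau+u)=\sum_mF_{i,m}u^m$, where $F_{i,m}=\binom{m+2i-1}mZ_{m+2i-1}$. Multiply column $l$ by $u^l$ and expand by rows:
$$u^{\binom j2}W(\tau+u)=\sum_{0\le m_1,\dots,m_j\le N}\det\Big(\tbinom{m_i}l\Big)_{i,l}\prod_iF_{i,m_i}u^{m_i}.$$
Only distinct $m_1,\dots,m_j$ contribute.

Let $\omega(m)=m+2j$ for even $m<2j$, and $\omega(m)=m$ otherwise. The hypothesis and the bound $|Z_k|\le6^N$ give $|F_{i,m}|\rho^m\le12^N\rho^{\omega(m)}$. Now $\omega(m)\ge2j$ unless $m\in\{1,3,\dots,2j-1\}$. Distinct indices therefore satisfy
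$$\sum_i\omega(m_i)\ge1+3+\dots+(2j-1)=j^2.$$
There are at most $2^{jN}$ terms, and each determinant has absolute value at most $4^{jN}$. On $|u|=\rho$, this gives $|W(\tau+u)|\le96^{jN}\rho^{j^2-\binom j2}$. Finally, $96<e^5$. $\blacksquare$

### F. Proof of Lemma 4

By Lemma 2, it suffices to find an odd $k\le r$ with $|Z_k|\ge e^{-O(N^2/r)}$.

If $r\le3$, note that $Z'\ne0$ by Lemma 3(i) and that $s(Z')\le3N$. Then (2) gives $|Z_1|\ge e^{-9AN^2}$.

If $r\ge4$, let $j=\lfloor r/4\rfloor\ge r/8$. When $\deg Z<4j$, Lemma 3(i) suffices. Otherwise, put $B=21AN/j$ and $\rho=e^{-B^2}$. If all odd $k<4j$ had $|Z_k|\le\rho^{2j}$, Lemmas 1(ii) and 3(ii) would give
$$B^2j^2/2\le5jN+5ABjN\le10ABjN.$$
This says $B\le20AN/j$, a contradiction. So some odd $k<4j$ has $|Z_k|>e^{-2jB^2}=e^{-O(N^2/r)}$. $\blacksquare$

### G. Proof of Lemma 5

Write $\ell(P)=\deg P+\ln\|P\|_1$. This quantity is subadditive under products and is at least $s(P)$.

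**Step 1: Small values.** For an integer $\nu\ge4$, consider the $2^{\nu(\nu+1)}$ polynomials of degree at most $\nu$ with coefficients in $\{0,\dots,2^\nu-1\}$. Their values at $\tau$ lie in $[0,(\nu+1)2^\nu]$. By pigeonhole and (2), some nonzero difference $P_\nu$ satisfies
$$\ell(P_\nu)\le3\nu,\qquad e^{-9A\nu^2}\le|P_\nu(\tau)|\le(\nu+1)2^{1-\nu^2}\le e^{-\nu^2/2}.$$

**Step 2: Values at every scale.** Put $x_0=144A$ and $C_1=72\sqrt A$. We claim that each $x\ge0$ admits $Q_x\in\mathbb Z[t]$ with
$$e^{-x}\le|Q_x(\tau)|\le e^{x_0-x},\qquad\ell(Q_x)\le C_1\sqrt x.$$
For $x\le x_0$, take $Q_x=1$. Otherwise, let $\nu=\lfloor\sqrt{x/(9A)}\rfloor\ge4$ and $x'=x+\ln|P_\nu(\tau)|$. Then $0\le x'\le x-\nu^2/2$, so we may define $Q_x=P_\nu Q_{x'}$ by induction on $\lfloor x\rfloor$. Its value has the required magnitude. Since $\sqrt x\le6\sqrt A\,\nu$,
$$C_1(\sqrt x-\sqrt{x'})\ge\frac{C_1\nu^2}{4\sqrt x}\ge3\nu,$$
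which proves the bound on $\ell(Q_x)$.

**Step 3: Approximating a target.** Let $\zeta\in[0,1]$ and let $X\ge1$ be an integer. For $x=1,\dots,X$, subtract from $\zeta$ an integer multiple of $Q_x(\tau)$ that leaves a remainder in $[0,|Q_x(\tau)|)$. Every multiplier has absolute value at most $e^{x_0+1}$. This produces $P\in\mathbb Z[t]$ with
$$|P(\tau)-\zeta|\le e^{x_0-X},\qquad\deg P\le C_1\sqrt X,\qquad\|P\|_1\le Xe^{x_0+1+C_1\sqrt X}.$$

**Step 4: Choosing the event.** As in coin simulation [13], we specify how many vectors to take from each Hamming layer. Let $i_0$ be a mode of the Binomial$(B,\tau)$ distribution. Choose $c_1>0$ such that, for large $B$, we have $\binom Bi\ge e^{c_1B}$ whenever $i_0\le i\le i_0+c_1B$. Set
$$X=\lfloor(c_1B/(4C_1))^2\rfloor,\qquad D=\lfloor C_1\sqrt X\rfloor,\qquad w=\tau^{i_0}(1-\tau)^{B-D-i_0}.$$

First take $\lfloor\binom Bi/2\rfloor$ vectors from every layer. Their probability falls short of $1/2$ by at most $(B+1)\max\{\tau,1-\tau\}^B$. Layer $i_0$ has probability at least $1/(B+1)$. For large $B$, adding at most $\binom B{i_0}/8$ further vectors from that layer therefore reduces the deficit to $w\zeta$ for some $\zeta\in[0,1]$.

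Apply Step 3 to $\zeta$, and write $P(t)=\sum_{l=0}^Dm_lt^l(1-t)^{D-l}$. The $m_l$ are integers, and $|m_l|\le2^D\|P\|_1\le e^{c_1B}/8$ for large $B$. We can thus change the count in layer $i_0+l$ by $m_l$. This changes the probability by $wP(\tau)$, leaving it within $e^{x_0-X}$ of $1/2$.

Let $f$ equal $1$ on the resulting set and $-1$ elsewhere. Since $X=\Omega(B^2)$, the lemma follows. $\blacksquare$

### H. Proofs of Theorem 3 and Corollary 1

Write $E=\ln(1/\varepsilon)$ and $B_*=\min\{N,\sqrt E\}$.

**Upper bound.** Apply Lemma 4 with $r'=\min\{r,\lceil N/\sqrt E\rceil\}$. Theorem 1 gives
$$n_r^*\le d\varepsilon^{-2}\exp\big(O(N^2/r')+2(r'-1)E\big).$$
We have $N/r'\le\Lambda$. Also $(r'-1)E\le NB_*$, because $r'-1<N/\sqrt E$ always and $r'=1$ when $\sqrt E\ge N$.

**Hard constraints.** Place functions $f_i$ from Lemma 5 on disjoint blocks of sizes $B^{(i)}$, and take $S=\{\prod_if_i=1\}$. Its probability lies in $[1/4,3/4]$. Since $\mathbf 1_S=(1+\prod_if_i)/2$, independence gives, for $T\ne\emptyset$,
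$$|\mu_T|\le2\prod_{i:\ \text{block }i\text{ misses }T}e^{-c_0(B^{(i)})^2}. \tag{6}$$

**Unrestricted learners.** Take $B=\lfloor\min\{N/4,\sqrt{E/(4c_0)}\}\rfloor$, and use $m=\lfloor N/B\rfloor\ge4$ blocks of size $B$. The choice of $N_0$ and $\varepsilon_0$ makes $B$ larger than any prescribed constant.

The value $\rho=e^{-c_0B^2}\ge\varepsilon^{1/4}$ is admissible in Theorem 2 for small $\varepsilon_0$. A set $T$ meets at most $|T|$ blocks, so (6) gives $\Phi(\rho)\le2^{N+1}\rho^m$. Since $2m-4\ge m\ge N/(2B)$, Theorem 2(i) yields
$$n_r^*\ge d\varepsilon^{-2}e^{c_0NB/2-O(N)}\ge d\varepsilon^{-2}e^{c_2NB_*}. \tag{7}$$

**Local learners.** Suppose $N/r$ exceeds a large constant. Use $\lfloor N/(2B_1)\rfloor$ blocks of a large constant size $B_1$, together with $2r$ blocks of size $\lfloor N/(4r)\rfloor$. Put $\rho=e^{-c_0B_1^2}$, which is admissible for small $\varepsilon_0$. Applying (6) to the two families of blocks gives
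$$\Phi(\rho)\le2^{N+1}e^{-c_0B_1N/4}\le64^{-N},\qquad\Psi_r\le2^{N+1}e^{-c_0N^2/(64r)}. \tag{8}$$
Theorem 2(ii) now gives $n_r^*\ge de^{c_3N^2/r}$.

**Combining the bounds.** Fix a large constant $C_2\ge1$. If $N/r\le C_2B_*$, then (7) proves the claim. Otherwise, $B_*=\sqrt E$ and
$$2E\le\frac{2N^2}{C_2^2r^2}\le\frac{c_3N^2}{2r}.$$
The local bound then gives $n_r^*\ge d\varepsilon^{-2}e^{c_3N^2/(2r)}$. This proves Theorem 3.

**The corollary.** Put $\delta=\max_j|\alpha_j-\tau|$. Some $2\times2$ submatrix of $\mathbf M$ has determinant $\pm\delta$ and norm at most $\sqrt2$. Also, $\mathbf M(1-\tau,-\tau)^\top$ has entries $\alpha_j-\tau$ and $0$. Hence
$$\delta/\sqrt2\le\sigma_{\min}(\mathbf M)\le\sqrt{2N}\,\delta.$$
Lemma 4 and (8), both with $r=1$, give the claims about rank and norm. The estimator of [1] is therefore a combination of $2(N+1)$ empirical averages with coefficients at most $e^{O(N^2)}$ in absolute value. Applying the VC deviation bound to each average gives the sample size. $\blacksquare$

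### I. Proof of Theorem 4

**Upper bound.** Suppose $K\ge1$, and let $S$ attain it. By flipping labels, assume $\tau\le1/2$. Complementing $S$ preserves the vanishing moments, so also assume $\mathbf 0\notin S$.

Let $i\ge1$ be the least Hamming weight in $S$, attained by $m_i$ vectors. The conditional mean weight is $\tau N$, so $i\le\tau N$. By Lemma 2 and Gauss's lemma, $(bt-a)^K$ divides $Z'$ in $\mathbb Z[t]$. The lowest nonzero coefficient of $Z'$ is $im_i$, so
$$(\kappa b)^K\le a^K\le im_i\le Ne^{NH(\tau)}.$$
This forces $N\to\infty$ as $b\to\infty$, and taking logarithms proves the upper bound.

**Lower bound.** Fix $0<\gamma\le\kappa/2$, and put $H_\gamma=\min_{|t-\tau|\le\gamma}H(t)$. We show that, for some $\beta=\beta(\kappa,\gamma)>0$,
$$1\le k\le\beta N\ \text{ and }\ (k+1)\ln b\le(H_\gamma-\gamma)N\quad\Longrightarrow\quad K\ge k. \tag{9}$$
Taking $\gamma=\kappa/2$ gives the first assertion of the theorem, since $H(\kappa/2)>\kappa/2$. Taking $\gamma$ small and then $b$ large gives the second.

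As $\beta\to0$, the number $N\ge1/\beta$ grows and every factor $(CN/k)^{Ck}$ is $e^{o(N)}$. We use this repeatedly. Let $I=\{i_-,\dots,i_+\}$ be the integers within $\gamma N$ of $\tau N$.

**Step 1: Designs.** A *$k$-design in layer $i$* is a family of distinct $i$-subsets of $[N]$ that covers all $k$-subsets equally often. We use the following consequence of Kuperberg, Lovett and Peled [14, Thm. 1.4].

> There is an absolute constant $C_0$ such that, for $1\le k\le i\le N-k$, a $k$-design of size $m$ in layer $i$ exists whenever $m\binom il/\binom Nl\in\mathbb Z$ for $1\le l\le k$ and $\min\{m,\binom Ni-m\}\ge(C_0N/k)^{C_0k}$.

Now $\binom Nl$ divides $\binom Nk\binom kl$, and $\binom kl$ divides $\operatorname{lcm}(1,\dots,k)\le4^k$. Set
$$D=\tbinom Nk\operatorname{lcm}(1,\dots,k)\big\lceil(C_0N/k)^{C_0k}\big\rceil=e^{o(N)}.$$
For $i\in I$, every positive multiple of $D$ up to $\binom Ni/2$ is then the size of a design.

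**Step 2: Real layer weights.** Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $k$ in $L^2(\mathrm{Binomial}(N,\tau))$. Expanding such a polynomial $Q(|\mathbf y|)$ in the orthonormal functions $\prod_{j\in T}\big((y_j-\tau)/\sqrt v\big)$ gives
$$\|Q\|_\infty\le(eN/(\kappa k))^{k/2}\|Q\|_2.$$
By Hoeffding's inequality, $I^c$ has probability at most $2e^{-2\gamma^2N}$. For small $\beta$, the operator $\mathcal TQ=\Pi(\mathbf 1_{I^c}Q)$ therefore has supremum-norm operator norm at most $1/3$.

Put $Q=\sum_{l\ge0}\mathcal T^l1$ and $w=\mathbf 1_IQ$. Then $w_i\in[1/2,3/2]$ on $I$, and $\Pi w=Q-\mathcal TQ=1$. The $l$-th Taylor coefficient at $\tau$ of the binomial likelihood ratio is a polynomial of degree at most $l$ in $i$. It follows that
$$\sum_iw_i\tbinom Nit^i(1-t)^{N-i}=1+O((t-\tau)^{k+1}).$$
Write $\bar a=b-a$, $z=t/(1-t)$ and $u=\bar az-a$. Equivalently,
$$P^*(z):=\sum_{i\in I}w_i\tbinom Niz^i\equiv(1+z)^N\pmod{u^{k+1}},$$
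where congruences are in $\mathbb R[z]$.

**Step 3: An integer solution.** For $i\in\{i_-,i_+-k\}$, let $V_i(u)$ be the degree-$k$ Taylor polynomial of $(ab)^k(1+u/b)^N(1+u/a)^{-i}$. It has integer coefficients. Since $z=(a/\bar a)(1+u/a)$ and $1+z=(b/\bar a)(1+u/b)$,
$$z^iV_i\equiv(ab)^ka^i\bar a^{N-i}b^{-N}(1+z)^N\pmod{u^{k+1}}.$$
Both polynomials $z^iV_i$ have all their exponents in $I$. As $a$ and $\bar a$ are coprime, an integer combination of them is congruent to $\lambda_0(1+z)^N$, where
$$\lambda_0=(ab)^ka^{i_-}\bar a^{N-i_++k}b^{-N}\le b^{3k-(i_+-i_-)}\le2^{-\gamma N}.$$
Some integer multiple $\lambda$ of $\lambda_0$ therefore lies in $[1/(8D),1/(4D)]$. Let $P$ be the corresponding integer polynomial.

**Step 4: Rounding.** Write $\lambda P^*-P=z^{i_-}u^{k+1}G(z)$, where $\deg G\le i_+-i_--k-1$. Round the coefficients of $G$ to the nearest integers to obtain $\widetilde G$, and put $\widetilde P=P+z^{i_-}u^{k+1}\widetilde G$.

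This integer polynomial has exponents in $I$ and is congruent to $\lambda(1+z)^N$. Its coefficients differ from those of $\lambda P^*$ by at most $b^{k+1}/2$. For $i\in I$, we have $\binom Ni\ge e^{NH_\gamma}/(N+1)$, so the hypothesis of (9) gives $b^{k+1}\le\lambda\binom Ni/2$. Hence $0<D\widetilde P_i\le\binom Ni/2$.

Let $S$ be a union of $k$-designs of sizes $D\widetilde P_i$, one in each layer $i\in I$. It is nonempty and proper, and $Z(t)=D\lambda+O((t-\tau)^{k+1})$. By the design property, $\mu_T$ depends only on $|T|$ when $|T|\le k$. Lemma 2 now gives $\mu_T=0$ for $1\le|T|\le k$, which proves (9). $\blacksquare$

### J. Proof of Theorem 5

For a constraint attaining $K$, we have $\Phi(\rho)\le2^N\rho^{K+1}$ and $\Psi_r=0$ for $r\le K$. Theorem 2(i), applied with $\rho=1$ and with $\rho=4\sqrt\varepsilon/v$, gives the lower bound. Theorem 2(ii), with the latter value of $\rho$, gives the last assertion.

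For the upper bound, fix any constraint. Let $k$ be the least odd index with $Z_k\ne0$, which exists by Lemma 3(i). Then $|Z_k|\ge b^{-N}$. We claim that $k\le\max\{1,40N/\ln b\}$.

If $k=3$, then $bt-a$ divides $Z'$, so $\ln b\le s(Z')\le3N$ and the claim holds.

If $k\ge5$, put $j=\lfloor k/4\rfloor$. Lemma 3(ii) applies for every $\rho\in(0,1]$, so $W$ vanishes at $\tau$ to order at least $j(j+1)/2$. Gauss's lemma and additivity of size give
$$\tfrac12j(j+1)\ln b\le s(W)\le5jN.$$
Thus $k<4(j+1)\le40N/\ln b$. Lemma 2 and Theorem 1 finish the proof. $\blacksquare$
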